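\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cir}{\operatorname{circ}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for\\ Nonnegative Low Rank Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the convergence theorem of Song and Ng for
Nonnegative Low Rank Matrix (NLRM) approximation. The theorem says that alternating
projections started near a nontangential point converge linearly to a nearly optimal
approximation. The original proof uses real algebraic geometry and a general theorem on
alternating projections between manifolds. Ours has two steps and uses neither.
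(i) A nonnegative matrix of rank $r$ is nontangential exactly when all its entries are positive.
(ii) Near such a matrix, the first iteration returns the optimal approximation.
The theorem follows with zero error and an explicit radius.
We also treat the points with zero entries. Local convergence holds at all of them, but an
exactly solved $6$-by-$6$ example shows that near optimality can fail, so the theorem would be
false if all these points were counted as nontangential.
\end{abstract}

\vspace{3mm}
\noindent
Keywords: Nonnegative matrix, low rank approximation, alternating projections, nontangential point

\vspace{3mm}
\noindent
AMS subject classifications. 15A23, 65F55.

\section{Introduction}

Pixel intensities, word counts and concentrations are nonnegative, and a low rank
approximation of such data is often required to be nonnegative too
\cite{Gillis,LeeSeung,MB}. Nonnegative matrix factorization ensures this by constraining two
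factors. The Nonnegative Low Rank Matrix (NLRM) approximation of Song and Ng \cite{SN}
constrains only their product. For a nonnegative $m$-by-$n$ matrix $A$, the problem is
\begin{equation}\label{pmain}
\min_{\rank(X)=r,\ X\geq 0}\ \|A-X\|_F^2 .
\end{equation}
Their algorithm alternately truncates the singular value decomposition (SVD) and replaces
negative entries by zero. Their main theorem \cite[Theorem 3]{SN} states that, for $A$ near a
nontangential point, the iterates converge linearly to a matrix whose distance from the solution
of \eqref{pmain} is an arbitrarily small fraction of the optimal error.

\subsection{Related Work}

Lewis and Malick \cite{LM} proved local linear convergence of alternating projections between
transversal manifolds. Andersson and Carlsson \cite{AC} weakened transversality to
nontangentiality and showed that the limit is nearly optimal. The proof in \cite{SN} studies the
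feasible set of \eqref{pmain} through Zariski closures, analytic patches and irreducibility, and then
applies \cite[Theorem 5.1]{AC}. Song, Ng and Jiang \cite{SNJ} used the estimates of \cite{AC} for a
cheaper variant of the algorithm. Recently Chen, He and Huang \cite{CHH} showed that, for cleanly
intersecting manifolds, the limit defines a retraction.

For sets that need not be manifolds, local convergence was established by Lewis, Luke and Malick
\cite{LLM} and by Drusvyatskiy, Ioffe and Lewis \cite{DIL} under transversality conditions, and by
Noll and Rondepierre \cite{NR} and Zhu and Li \cite{ZL} through the {\L}ojasiewicz inequality.
Jiang, Ng, Pan and Song \cite{JNPS} applied \cite{NR} to nonnegative low rank tensors. These results
do not give near optimality. Budzinskiy \cite{Bud} obtained optimality up to a constant factor
under transversality.

\subsection{The Contribution}

Our proof determines what nontangentiality means for the two sets in \eqref{pmain}.
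It has two steps.
\begin{itemize}
\item
At a matrix with a zero entry, the row and column sums give a direction along which the two
sets meet at angle zero. Nontangential points are therefore positive (Theorem \ref{th:nt}).
We have not found this observation in the literature.
\item
Near a positive matrix of rank $r$, the truncated SVD is positive. As is well known, a
nonnegative truncated SVD of rank $r$ solves \eqref{pmain}. This gives the theorem of Song and Ng in a
stronger form (Theorem \ref{th:main}).
\end{itemize}
The two proofs together take about a page. They use a Schur complement and two textbook facts on
singular values, and they involve no estimate of an infinite sequence.

The remaining results are not needed for this proof. They concern points with zero entries,
where the feasible set is not a smooth manifold, contrary to \cite[Theorem 1]{SN}. One might
adopt a convention that makes these points nontangential as well. We show that the first conclusion
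of the theorem then remains true and that the other two become false.

Section 2 recalls the algorithm and states the theorems. Section 3 contains the counterexample,
and Section 4 lists some open questions. The theorems are proved in the Supplementary Information.

\section{The Projections on Manifolds}

Fix $1\le r\le\min\{m,n\}$. Inequalities between matrices are entrywise, and orthogonality refers to
the Frobenius inner product. In the notation of \cite{SN},
$$
\M_r=\{X\in\R^{m\times n}:\rank(X)=r\},\qquad
\M_n=\{X\in\R^{m\times n}:X\ge 0\},
$$
and $\M_{rn}=\M_r\cap\M_n$.

\subsection{The Algorithm}

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, continued by zeros, and let
$u_i(X)$, $v_i(X)$ be corresponding singular vectors. Algorithm \ref{ag1} uses the maps
$$
\pi_1(X)=\sum_{i=1}^r\sigma_i(X)u_i(X)v_i(X)^T,\qquad \pi_2(X)_{ij}=\max\{X_{ij},0\}.
$$
The matrix $\pi_2(X)$ is the nonnegative matrix nearest to $X$. We write $\pi(A)$ for a solution of
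\eqref{pmain}. The two facts that we need are the following \cite[Chapter 7]{HJ}.
\begin{itemize}
\item (Eckart--Young--Mirsky) Among matrices of rank at most $r$, $\pi_1(X)$ is nearest to $X$.
It is the only nearest one if $\sigma_r(X)>\sigma_{r+1}(X)$.
\item (Weyl) $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_F$ for every $i$.
\end{itemize}

\begin{algorithm}[h]
\caption{Alternating projections for NLRM approximation \cite{SN}}\label{ag1}
\textbf{Input:} a nonnegative matrix $A\in\R^{m\times n}$ and a rank $r$.\\
1: $X_0=A$;\\
2: \textbf{for} $k=0,1,2,\dots$\\
3: \quad $Y_{k+1}=\pi_1(X_k)$;\\
4: \quad $X_{k+1}=\pi_2(Y_{k+1})$;\\
5: \textbf{end}
\end{algorithm}

The tangent space $T_{\M_{rn}}(P)$ at $P\in\M_{rn}$ is, as usual, the span of the velocities
$\gamma'(0)$ of the $C^1$ curves $\gamma:(-1,1)\to\M_{rn}$ with $\gamma(0)=P$.
The angle at $P$ is defined in \cite{SN}, following \cite{AC}, as $\cos^{-1}\sigma(P)$, where
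$$
\sigma(P)=\lim_{\xi\to0}\ \sup_{B_1\in F_1^\xi(P),\ B_2\in F_2^\xi(P)}
\frac{\langle B_1-P,B_2-P\rangle}{\|B_1-P\|_F\,\|B_2-P\|_F}
$$
and
\begin{align*}
F_1^\xi(P)&=\{B\in\M_r:\ 0<\|B-P\|_F\le\xi,\ B-P\perp T_{\M_{rn}}(P)\},\\
F_2^\xi(P)&=\{B\in\M_n:\ 0<\|B-P\|_F\le\xi,\ B-P\perp T_{\M_{rn}}(P)\}.
\end{align*}
The point $P$ is \emph{nontangential} if $\sigma(P)<1$, and $\M_{rn}^{nt}$ denotes the set of such
points. We give an empty supremum the value $0$. Leaving it undefined would only remove points from
$\M_{rn}^{nt}$ and so weaken Theorem \ref{th:main}.

\begin{theorem}\label{th:nt}
Let $P\in\M_{rn}$. If $P$ has a zero entry, then $\sigma(P)=1$. Otherwise $\sigma(P)=0$. Hence
$\M_{rn}^{nt}=\{P\in\M_r:P>0\}$.
\end{theorem}

Let $J_m$ be the $m$-by-$m$ matrix of ones. For $P\in\M_{rn}$ and $t>0$, the matrix
$(I+tJ_m)P(I+tJ_n)$ is positive and has rank $r$. So $\M_{rn}^{nt}$ is dense in $\M_{rn}$. In
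particular it is nonempty, which is \cite[Theorem 2]{SN}.

The main theorem follows. Its first part is \cite[Theorem 3]{SN}.

\begin{theorem}\label{th:main}
Let $P\in\M_{rn}^{nt}$, $\epsilon>0$ and $\sigma(P)<c<1$. There is $\xi>0$ such that, for every
nonnegative $A$ with $\|A-P\|_F<\xi$, the iterates of Algorithm \ref{ag1} have these properties:
\begin{enumerate}[(1)]
\item $X_k$ converges to some $X_\infty\in\M_{rn}$,
\item $\|X_\infty-\pi(A)\|_F\le\epsilon\,\|A-\pi(A)\|_F$,
\item $\|X_\infty-X_k\|_F\le{\rm const}\cdot c^k\,\|A-\pi(A)\|_F$ for all $k\ge0$.
\end{enumerate}
In fact one can take ${\rm const}=1$ and, independently of $\epsilon$ and $c$,
\begin{equation}\label{radius}
\xi=\tfrac12\min\Big\{\sigma_r(P),\ \min_{i,j}P_{ij}\Big\}.
\end{equation}
Then $\pi(A)$ exists and is unique, and $X_k=\pi(A)$ for all $k\ge1$.
\end{theorem}

\subsection{The Boundary Points}

According to \cite[Theorem 1]{SN}, $\M_{rn}$ is a smooth manifold of dimension $(m+n)r-r^2$.
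This needs a correction, as one sees for $m=2$ and $n=r=1$, where $\M_{rn}$ is a closed quadrant
without its vertex.

\begin{theorem}\label{th:man}
$\M_{rn}$ is a topological manifold with boundary, of dimension $(m+n)r-r^2$. Its interior is the
smooth manifold of positive matrices of rank $r$. Near a point with a zero entry, $\M_{rn}$ is not a
$C^1$ submanifold (without boundary) of $\R^{m\times n}$.
\end{theorem}

Andersson and Carlsson call a point nontangential only if both sets and their intersection are
manifolds near it (Definitions 4.1--4.3 in the arXiv version of \cite{AC}). Thus their definition also
excludes zero entries, and Theorem \ref{th:main} covers every point to which their theorem applies.

The supplement of \cite{SN}, relying on \cite[Theorem 1]{SN}, gives $T_{\M_{rn}}(P)$ the dimension
$(m+n)r-r^2$ at every point. On the boundary this amounts to replacing it by the tangent space
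of $\M_r$. With this replacement $F_1^\xi(P)$ is always empty (see the proof of Theorem \ref{th:nt}), and
every $P\in\M_{rn}$ would be nontangential with $\sigma(P)=0$. Section 3 shows that conclusions (2)
and (3) are false in that generality. Conclusion (1) remains true, and (3) holds with a different
rate unless $P$ has both a zero row and a zero column.

\begin{theorem}\label{th:bd}
Let $P$ be any point of $\M_{rn}$.
\begin{enumerate}[(i)]
\item There is $\xi>0$ such that conclusion (1) holds for every nonnegative $A$ with $\|A-P\|_F<\xi$.
\item Suppose that the vector $w$ of column sums of $P$ is positive. Put $\mu=\min_jw_j/\|w\|_2$ and let
$\sqrt{1-\mu^2}<c<1$. Then $\xi$ can be chosen so that conclusion (3) also holds, with
${\rm const}=2/(1-c)$. The same is true with row sums.
\end{enumerate}
\end{theorem}

Convergence statements of this kind are available from the general theories in \cite{LLM,NR}; see
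also \cite[Theorem 1]{JNPS}. We give a direct proof, which yields the explicit rate in (ii).

\section{An Exact Numerical Example}

We take $m=n=6$ and $r=3$, and compute all iterates in closed form. For $x=(x_0,\dots,x_5)$, let
$\cir(x)$ be the circulant matrix with first row $x$, so that $\|\cir(x)\|_F=\sqrt6\,\|x\|_2$. Put
$$
p=(0,0,1,2,2,1),\qquad h=(0,0,-1,1,0,-1),
$$
$$
P=\cir(p),\qquad A=\cir(p+th),\qquad 0<t\le\tfrac13 .
$$
The matrix $P$ is the slack matrix of the regular hexagon, a familiar example in nonnegative matrix
factorization \cite{Gillis}. The matrix $A$ is nonnegative and tends to $P$ as $t\to0$.

\subsection{The Iterates}

The unitary Fourier matrix diagonalizes $\cir(x)$, and the eigenvalues are
$\hat x(q)=\sum_jx_j\omega^{jq}$, where $\omega$ is a primitive sixth root of unity and $q$ is taken
modulo $6$. The orthogonal projection of $\R^6$ onto the frequencies $q=0,\pm1$ is the symmetric
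circulant matrix $\Pi$ whose first two columns are
$$
g=\tfrac16(3,2,0,-1,0,2),\qquad g'=\tfrac16(2,3,2,0,-1,0).
$$
One checks that $\Pi p=p$, $\Pi h=-g$, $\hat p(0)=6$ and $|\hat p(\pm1)|=2\sqrt3$. In particular
$\rank(P)=3$.

Suppose that $\|x-p\|_2\le\sqrt3\,t$. Then the last four entries of $x$ are positive. Also
$|\hat x(q)-\hat p(q)|\le\sqrt{18}\,t<\sqrt3$, so the three eigenvalues of largest modulus are those
with $q=0,\pm1$. Hence $\pi_1(\cir(x))=\cir(\Pi x)$. Neither $\Pi$ nor the removal of negative entries
increases the distance to $p$. Therefore $X_k=\cir(x^{(k)})$ and $Y_k=\cir(y^{(k)})$, where
$y^{(k+1)}=\Pi x^{(k)}$, and only the first two entries of $y^{(k)}$ can be negative.

The vector $y^{(1)}=p-tg$ begins with $-t/2,\,-t/3$. So $y^{(2)}=y^{(1)}+\frac t2g+\frac t3g'$, which is
the case $k=2$ of the formula
$$
y^{(k)}=z-\beta_kg,\qquad \beta_k=\frac{10t}{9}\,2^{-k},\qquad
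z=p+\frac t{54}(0,5,6,2,-3,-4).
$$
If the formula holds for some $k\ge2$, then $y^{(k)}$ begins with $-\beta_k/2$ and
$5t/54-\beta_k/3\ge0$. Only the first entry is changed by $\pi_2$, and
$y^{(k+1)}=y^{(k)}+\frac12\beta_kg$. Thus the formula holds for all $k\ge2$, and
\begin{equation}\label{exact}
X_\infty=\cir(z),\qquad \|X_\infty-X_k\|_F=\frac{5\sqrt6}{9}\,t\,2^{-k}\quad(k\ge2).
\end{equation}

\subsection{The Errors}

By \eqref{exact}, conclusion (3) fails for every $c<1/2$. Next, $z-p$ is orthogonal to $h$, and
$\|z-p\|_2^2=5t^2/162$. Hence
$$
\frac{\|A-X_\infty\|_F^2}{\|A-P\|_F^2}=\frac{3+5/162}{3}=\frac{491}{486}>\Big(\frac{201}{200}\Big)^2 .
$$
Since $\|A-\pi(A)\|_F\le\|A-P\|_F$, we obtain
$$
\|X_\infty-\pi(A)\|_F\ge\|A-X_\infty\|_F-\|A-\pi(A)\|_F>\frac1{200}\,\|A-\pi(A)\|_F .
$$
So conclusion (2) fails for $\epsilon=1/200$ in every neighborhood of $P$. Any definition of
nontangentiality under which \cite[Theorem 3]{SN} is true must exclude this point.

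\section{Concluding Remarks}

The convergence theorem for NLRM approximation has a short proof because its hypothesis forces the
nonnegativity constraints to be inactive near $P$. When they are active, the algorithm still converges
locally, but its limit need not be nearly optimal. Two questions are left open here.
\begin{enumerate}
\item At which points with zero entries does conclusion (2) hold? It does so trivially when
$r=\min\{m,n\}$, and it fails in Section 3.
\item How large can $\|A-X_\infty\|_F/\|A-\pi(A)\|_F$ be as $A$ approaches a boundary point?
\end{enumerate}

\section*{Supplementary Information}

The first two proofs form the complete proof of the main theorem.

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th:nt}}:
Write $T=T_{\M_{rn}}(P)$ and $Z=\{(i,j):P_{ij}=0\}$. Take a full SVD of $P$, and use its orthogonal
factors to split every matrix $X$ into blocks:
$$
U^TPV=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
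U^TXV=\begin{pmatrix}X^{11}&X^{12}\\X^{21}&X^{22}\end{pmatrix},
$$
where $\Sigma$ is $r$-by-$r$ and invertible. Whenever $X^{11}$ is invertible, and in particular near $P$,
block elimination gives the standard description
\begin{equation}\label{schur}
X\in\M_r\quad\Longleftrightarrow\quad X^{22}=X^{21}(X^{11})^{-1}X^{12}.
\end{equation}
Differentiating \eqref{schur} along a curve through $P$ shows that $T\subseteq S:=\{H:H^{22}=0\}$.
Moreover, every element of $T$ vanishes on $Z$, because a nonnegative $C^1$ function on $(-1,1)$ has
derivative zero wherever it vanishes.

\noindent
(i) Suppose that $Z\ne\emptyset$, and let
$$
D=J_mP+PJ_n .
$$
Then $D\in S$, since the last $n-r$ columns of $PV$ and the last $m-r$ rows of $U^TP$ are zero. The entry
$D_{ij}$ is the sum of column $j$ of $P$ plus the sum of row $i$. So $D\ge0$, and $D$ is positive somewhere
on $Z$. Indeed, either some zero of $P$ lies in a nonzero row, or $P$ has a zero row, and this row meets
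a nonzero column.

Let $H$ be the component of $D$ orthogonal to $T$. As $D-H\in T$, we have $H\in S$ and $H=D$ on $Z$.
Hence $H\neq0$, and $B_2=P+tH$ is nonnegative for small $t>0$. Let $B_1$ be obtained from $B_2$ by
replacing the zero block $B_2^{22}$ with
$$
t^2H^{21}(\Sigma+tH^{11})^{-1}H^{12}.
$$
Then $B_1\in\M_r$ by \eqref{schur}. The difference $B_1-B_2$ is $O(t^2)$ and is orthogonal to $S$, hence to
$T$. For each $\xi>0$ and all small $t>0$ we therefore have $B_1\in F_1^\xi(P)$ and $B_2\in F_2^\xi(P)$.
The cosine of the angle between $B_1-P=tH+O(t^2)$ and $B_2-P=tH$ tends to $1$ as $t\to0$. Thus
$\sigma(P)=1$.

\noindent
(ii) Suppose that $Z=\emptyset$. Then $\M_{rn}$ coincides with $\M_r$ near $P$, and \eqref{schur} gives
$T=S$. If $B\in\M_r$ and $B-P\perp S$, then $B$ agrees with $P$ outside the block $B^{22}$, so $B=P$ by
\eqref{schur}. Hence $F_1^\xi(P)$ is empty and $\sigma(P)=0$. $\quad\Box$

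\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th:main}}:
By Theorem \ref{th:nt}, the number $\xi$ in \eqref{radius} is positive. Let $\|A-P\|_F<\xi$ and
$Y=\pi_1(A)$. Weyl's inequality gives $\sigma_r(A)>\xi>\sigma_{r+1}(A)$. So $Y$ has rank $r$ and is the
unique matrix of rank at most $r$ nearest to $A$. In particular $\|A-Y\|_F\le\|A-P\|_F$, whence
$$
\|Y-P\|_F<2\xi\le\min_{i,j}P_{ij}.
$$
Thus $Y>0$. It follows that $Y$ is the unique solution $\pi(A)$ of \eqref{pmain}, and that both $\pi_1$ and
$\pi_2$ fix $Y$. Hence $X_k=\pi(A)$ for all $k\ge1$. This proves (1) and (2), and also (3) for $k\ge1$.
For $k=0$, (3) is an equality with ${\rm const}=1$. $\quad\Box$

\vspace{5mm}
We turn to the boundary points. The next proof uses a flow that carries a nonnegative set into its
positive part, a device taken from total positivity; see Galashin, Karp and Lam \cite{GKL}.

\vspace{3mm}
\noindent
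{\bf Proof of Theorem \ref{th:man}}:
By \eqref{schur}, $\M_r$ is a smooth manifold of dimension $\dim S=(m+n)r-r^2$, and its positive matrices
form an open subset. The flow $\phi_s(X)=e^{sJ_m}Xe^{sJ_n}$ preserves $\M_r$. For $s>0$ both exponentials
are positive, so $\phi_s$ maps $\M_{rn}$ to positive matrices.

Let $P\in\M_{rn}$ have a zero entry. The velocity of the flow at $P$ is the matrix $D$ above. If $\M_{rn}$
were a $C^1$ submanifold near $P$, then $D$, being the initial velocity of a curve in it, would belong
to $T$. This is impossible, since $D$ does not vanish on $Z$.

A smooth vector field is a coordinate field near any point where it is nonzero
\cite[Theorem 9.22]{Lee}. So $\M_r$ has coordinates $(y,s)\in\Omega\times(-2\eta,2\eta)$, centered at $P$,
in which the flow translates $s$. The matrix $(0,\eta)$ is positive. The matrix $(0,-\eta)$ has a
negative entry, as otherwise $P$ would be positive. After shrinking $\Omega$, the same holds for
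$(y,\eta)$ and $(y,-\eta)$ for all $y\in\Omega$. Let $f(y)$ be the least $s$ for which the matrix $(y,s)$ is
nonnegative. Then $(y,s)$ is positive exactly when $s>f(y)$, and it has a negative entry exactly when
$s<f(y)$. Both conditions are open, so $f$ is continuous. Hence $(y,s)\mapsto(y,s-f(y))$ maps a
neighborhood of $P$ in $\M_{rn}$ homeomorphically onto a relatively open subset of a closed half-space,
and it sends $P$ to the boundary. $\quad\Box$

\vspace{3mm}
The proof of Theorem \ref{th:bd}(i) follows the known scheme of combining a three-point estimate with a
{\L}ojasiewicz inequality \cite{NR,ZL}, but we verify both directly. Part (ii) uses a positive vector in
the row space of a truncated SVD, as Gillis and Kumar \cite{GK} did for a different problem.

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th:bd}}:
Let $\mathcal B$ be the closed ball about $P$ of a small radius $\rho\le\sigma_r(P)/3$, and let
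$2\xi\le\rho$. A matrix in $\mathcal B$ has rank at least $r$. A nonnegative matrix of rank at most $r$
nearest to $A$ lies in $\mathcal B$, so $\pi(A)$ exists. Put
$$
N_k=X_k-Y_k\ge0,\qquad d_k=\|N_k\|_F,\qquad \delta_k=\|X_k-Y_{k+1}\|_F .
$$
Because $\pi_1$ and $\pi_2$ give nearest points, we have $\|Y_1-P\|_F<2\xi$ and
$$
\xi>\|A-\pi(A)\|_F\ge\delta_0\ge d_1\ge\delta_1\ge d_2\ge\cdots .
$$
If $v$ is a unit vector in the row space of $Y_k$, then $Y_k+N_kvv^T$ has rank at most $r$. Therefore
\begin{equation}\label{gain}
\delta_k^2\le\|N_k-N_kvv^T\|_F^2=d_k^2-\|N_kv\|_2^2 .
\end{equation}

We prove (ii) first. Let $v$ be the normalized sum of the rows of $Y_k$. If $\rho$ is small and
$Y_k\in\mathcal B$, then $v$ is close to $w/\|w\|_2$, and all its entries are at least $\sqrt{1-c^2}$. As
$N_k\ge0$, we get $\|N_kv\|_2^2\ge(1-c^2)d_k^2$. By \eqref{gain}, $\delta_k\le cd_k\le c\delta_{k-1}$.
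Choose $\xi$ with $2\xi+2\xi/(1-c)\le\rho$. Since $\|Y_{k+1}-Y_k\|_F\le2\delta_{k-1}$, induction shows that
all $Y_k$ lie in $\mathcal B$. Consequently
$$
\|X_{k+1}-X_k\|_F\le2\delta_k\le2c^k\|A-\pi(A)\|_F .
$$
Summation gives (3). The common limit of $X_k$ and $Y_k$ is nonnegative, has rank at most $r$ and lies in
$\mathcal B$, which gives (1). For row sums, transpose.

We now prove (i). Below, $\kappa_1$ and $\kappa$ are positive constants that depend only on $P$. Suppose
that $Y=Y_k\in\mathcal B$ and $d_k>0$, and write $N=N_k$. Note that $d_k\le\rho$, since $P\ge0$. The
largest entry $N_{ij}$ of $N$ is at least $d_k/\sqrt{mn}$. The identity $Y=YY^\dagger Y$ for the
pseudoinverse gives
$$
N_{ij}=|Y_{ij}|\le\|Y(i,:)\|_2\,\|Y(:,j)\|_2/\sigma_r(Y),
$$
and $\sigma_r(Y)\ge\frac23\sigma_r(P)$. So row $i$ or column $j$ of $Y$ has an entry of modulus at least
$\kappa_1\sqrt{d_k}$. Transposing if necessary, let this entry be $Y_{lj}$. For small $\rho$ it is positive,
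because all entries of $Y$ are at least $-d_k$. Let $y^T$ be row $l$ of $Y$. From $Y\ge-N$ we get
$$
(Ny)_i\ge N_{ij}Y_{lj}-\sum_{q\ne j}N_{iq}N_{lq}\ge\frac{\kappa_1}{\sqrt{mn}}\,d_k^{3/2}-d_k^2 .
$$
Since $\|y\|_2\le2\|P\|_F$, inequality \eqref{gain} with $v=y/\|y\|_2$ yields, for small $\rho$,
\begin{equation}\label{loj}
d_k^2-\delta_k^2\ge\kappa^2d_k^3 .
\end{equation}

Next put $R=X_k-Y_{k+1}$ and $W=Y_{k+1}-Y_k$. The map $\pi_2$ does not increase the distance to $P$, so
$X_k\in\mathcal B$ and $2\sigma_{r+1}(X_k)\le\sigma_r(X_k)$. Hence $Y_{k+1}$ is also a truncated SVD of
$Y_{k+1}+2R$. Comparison with $Y_k$ gives $\|2R+W\|_F\ge\|2R\|_F$, that is,
$2\langle R,W\rangle\ge-\frac12\|W\|_F^2$. Thus
\begin{equation}\label{three}
d_k^2-\delta_k^2=\|R+W\|_F^2-\|R\|_F^2\ge\tfrac12\|W\|_F^2 .
\end{equation}
Taking the geometric mean of \eqref{loj} and \eqref{three}, we find
$$
\frac{\kappa}{\sqrt2}\,d_k^{3/2}\|W\|_F\le d_k^2-d_{k+1}^2
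\le4d_k^{3/2}\big(\sqrt{d_k}-\sqrt{d_{k+1}}\big).
$$
So $\|Y_{k+1}-Y_k\|_F\le(6/\kappa)(\sqrt{d_k}-\sqrt{d_{k+1}})$. This also holds if $d_k=0$, when the
sequence is constant from $Y_k$ on. Choose $\xi$ with $2\xi+6\sqrt\xi/\kappa\le\rho$. The bounds
telescope, so by induction all $Y_k$ lie in $\mathcal B$, and they converge. By \eqref{loj},
$\sum_kd_k^3<\infty$. Hence $X_k$ has the same limit, which belongs to $\M_{rn}$ as before. $\quad\Box$

\end{document}
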